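\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Kernels of Every Order for Modal Statistical Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic error of a kernel mode estimator is a functional of the kernel.
Yamasaki and Tanaka showed that, at orders $2$ and $4$, the Biweight hierarchy
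minimizes this error among radial kernels with the fewest possible sign changes.
We prove this for every even order and every dimension, together with uniqueness
and quadratic stability. We also determine the optimal product kernel, which is
not piecewise polynomial, and we remove all symmetry assumptions for univariate
kernels and for non-negative kernels.
\end{abstract}

\section{Introduction}
A mode of a probability density marks a place where observations concentrate.
Since \citet{parzen}, the usual way to estimate it has been to maximize a kernel
density estimate, and the same idea underlies modal regression and mode
clustering. After the bandwidth has been optimized, the asymptotic mean squared
error (AMSE) still depends on the shape of the kernel. It has no minimum over all
kernels of a given order $q$, because such kernels can approach a kernel of higher
order. The classical remedy is to allow only as many sign changes as the order
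forces \citep{gm79,gmm85}.

For univariate problems this program was developed by \citet{gm89,gm91}; see also
\citet{gmp95} and \citet{mam07}. \citet{yt} extended it to mode estimation in
$\R^d$ with radial-basis kernels (RKs). Their Theorem~2 states that the Biweight
hierarchy is optimal among RKs with the fewest sign changes when $q=2$ or $4$.
Their Theorem~3 covers every even $q$, but only within the smaller class in which
the \emph{derivative} of the profile has the fewest sign changes. In that class,
as in all the earlier general-order results known to us, the sign condition is
placed on the same function whose $L^2$ norm is minimized, so the optimality
conditions are pointwise. When the sign of the kernel is constrained and the norm
of its gradient is minimized, one faces a free boundary problem instead.
Yamasaki and Tanaka also left open the optimal product kernel (PK). This paper
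solves both problems for all $d$ and all even $q$.

Section~\ref{s:crit} recalls the error criterion. Section~\ref{s:rk} gives the
main theorem, on RKs. Section~\ref{s:pk} identifies the optimal PK, and
Section~\ref{s:free} treats kernels with no symmetry. Section~\ref{s:disc} shows
that the remaining hypotheses cannot be dropped, and that the optimal kernels do
yield asymptotically normal estimators. Section~\ref{s:other} turns to other modal
methods, and Section~\ref{s:concl} concludes. The theorems are proved in the
appendices.

\section{Optimal Kernels for Mode Estimation}
\subsection{The Asymptotic Criterion}\label{s:crit}
Fix an even integer $q=2m\ge2$. Let $\cK_{d,q}$ be the set of functions $K$ in the
Sobolev space $H^1(\R^d)$ such that $\int(1+\|\bx\|^q)|K|<\infty$ and
\begin{equation}\label{e:mom}
\int gK=g(\bm0)\quad\text{for every polynomial $g$ of degree less than $q$.}
\end{equation}
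We write
\[
M(K)=\int\|\bx\|^qK,\quad V_0(K)=\int K^2,\quad V_1(K)=\int\|\nabla K\|^2,\quad
\cV(K)=\int\nabla K\,\nabla K^\top .
\]
A \emph{dilate} of $K$ is a kernel $s^{-d}K(\cdot/s)$ with $s>0$. A continuous
function on an interval has \emph{at least $k$ sign changes} if it takes non-zero
values of alternating signs at some $k+1$ increasing points.

Let $\bm X_1,\dots,\bm X_n$ be independent with a density $f$ that has a unique
mode $\bt$ and a non-singular Hessian there, and put $A=\{\nabla^2f(\bt)\}^{-1}$.
The kernel mode estimator $\bt_n$ maximizes
$f_n(\bx)=(nh^d)^{-1}\sum_iK((\bx-\bm X_i)/h)$. Its AMSE is
\citep[Theorem~1]{yt}
\begin{equation}\label{e:amse}
h^{2q}\|A\bb\|^2+\frac{f(\bt)}{nh^{d+2}}\operatorname{tr}\bigl(A\cV(K)A\bigr),
\qquad
\bb=\sum_{|\bm i|=q}\frac{\nabla\partial^{\bm i}f(\bt)}{\bm i!}\int\bx^{\bm i}K .
\end{equation}
Whenever we minimize \eqref{e:amse} over $h$, we assume $\bb\ne\bm0$.

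\subsection{Optimal Radial-Basis Kernel}\label{s:rk}
An RK has the form $K(\bx)=G(\|\bx\|)$. If $K\in H^1(\R^d)$, its profile $G$ is
continuous on $(0,\infty)$. For an RK, the minimum of \eqref{e:amse} over $h$ is
a kernel-free factor times $J(K)^{2q/(d+2q+2)}$ \citep[Section~2.2]{yt}, where
\[
J(K)=|M(K)|^{(d+2)/q}\,V_1(K).
\]
This quantity is invariant under dilation. Condition \eqref{e:mom} forces $G$ to
change sign at least $m-1$ times. Let $\cR_{d,q}$ consist of the RKs in
$\cK_{d,q}$ whose profile has at most $m-1$ sign changes on $(0,\infty)$.

\begin{problem}\label{p:rk}
Minimize $J$ over $\cR_{d,q}$.
\end{problem}

The Biweight kernel of order $q$ is given, in terms of a Jacobi polynomial, by
\[
K^B_{d,q}(\bx)=(-1)^{m-1}\frac{\Gamma(\frac d2+m+2)}{\pi^{d/2}\Gamma(m+2)}\,
(1-\|\bx\|^2)_+^2\,P^{(2,d/2)}_{m-1}(2\|\bx\|^2-1).
\]

\begin{theorem}\label{t:rk}
For every $d\ge1$ and every even $q\ge2$, the solutions of Problem~\ref{p:rk} are
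exactly the dilates of $K^B_{d,q}$. Moreover, there is $c_{d,q}>0$ with the
following property. Every $K\in\cR_{d,q}$ can be dilated so that
$M(K)=M(K^B_{d,q})$, and then
\begin{equation}\label{e:stab}
V_1(K)-V_1(K^B_{d,q})\ge c_{d,q}\,V_1(K-K^B_{d,q}).
\end{equation}
\end{theorem}

Theorem~\ref{t:rk} contains the optimality assertions of both main theorems of
\citet{yt}. Every kernel admissible in their Problem~2 lies in $\cR_{d,q}$. So
does every kernel admissible in their Problem~3, since a profile that tends to
zero at infinity has no more sign changes than its derivative. A member of
$\cR_{d,q}$, by contrast, may have any number of local extrema. Inequality
\eqref{e:stab} says that a nearly optimal kernel is close to the Biweight kernel.
Its constant comes from a compactness argument and is not explicit.

\subsection{Optimal Product Kernel}\label{s:pk}
A PK has the form $K(\bx)=\prod_{j=1}^dG(x_j)$ with an even factor
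$G\in\cK_{1,q}$. Its bandwidth-optimized AMSE is a kernel-free factor times the
$2q/(d+2q+2)$-th power of the objective below. \citet[Section~2.3]{yt} derived
this criterion and gave a lower bound that is not attained.

\begin{problem}\label{p:pk}
For $d\ge2$, minimize $|M(G)|^{(d+2)/q}\,V_1(G)\,V_0(G)^{d-1}$ over
$G\in\cR_{1,q}$.
\end{problem}

Let $E$ be the even polynomial of degree $q$ such that $E(1)=0$ and
$E\one_{[-1,1]}\in\cK_{1,q}$; this truncation is the Epanechnikov kernel of order
$q$. Let $P_j$ be the Legendre polynomials and $i_j$ the modified spherical Bessel
functions of the first kind. For $\kappa>0$ define
\begin{align*}
S_\kappa(x)&=\frac1{\kappa\, i_q(\kappa)}\Bigl(\sinh\kappa x-
\sum_{j<q,\ j\text{ odd}}(2j+1)\,i_j(\kappa)P_j(x)\Bigr),\\
G_\kappa(x)&=\Bigl(E(x)+E'(1)\int_x^1S_\kappa(t)\,dt\Bigr)\one_{|x|\le1}.
\end{align*}

\begin{theorem}\label{t:pk}
For every $d\ge2$ and every even $q\ge2$, the equation
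\begin{equation}\label{e:kappa}
\kappa^2V_0(G_\kappa)=(d-1)V_1(G_\kappa)
\end{equation}
has exactly one positive root $\kappa_*$. The solutions of Problem~\ref{p:pk} are
exactly the dilates of $G_{\kappa_*}$.
\end{theorem}

On its support the optimal factor is a polynomial plus a non-zero multiple of
$\cosh\kappa_*x$. Hence neither the Biweight product nor the Epanechnikov product
is ever optimal. For example, when $q=2$,
\[
G_\kappa(x)\propto\Bigl(1-x^2-\frac{2(\cosh\kappa-\cosh\kappa x)}
{\kappa\sinh\kappa}\Bigr)\one_{|x|\le1}.
\]

\subsection{Optimal Kernels without Symmetry}\label{s:free}
When $d=1$, the criterion $J$ governs the bandwidth-optimized AMSE of every
kernel, even or not. Let $\cU_q$ consist of all $K\in\cK_{1,q}$ with at most $q-2$
sign changes on $\R$.

\begin{theorem}\label{t:uni}
For every even $q\ge2$, the minimizers of $J$ over $\cU_q$ are exactly the dilates
of $K^B_{1,q}$.
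\end{theorem}

When $d\ge2$, the AMSE of an unstructured kernel does not split into a kernel
factor and a density factor. For non-negative kernels one can nevertheless compare
entire covariance matrices. Below, $\succeq$ is the positive semidefinite order.

\begin{theorem}\label{t:pos}
Let $K\in\cK_{d,2}$ be non-negative. Put $\Sigma=\int\bx\bx^\top K$,
$T=((d+6)\Sigma)^{1/2}$ and $K_\Sigma(\bx)=K^B_{d,2}(T^{-1}\bx)/\det T$. Then $K$
and $K_\Sigma$ have the same moments up to order $2$, and
\[
\cV(K)\succeq\cV(K_\Sigma)+\cV(K-K_\Sigma).
\]
Unless $K=K_\Sigma$, the elliptic Biweight kernel $K_\Sigma$ therefore gives a
strictly smaller value of \eqref{e:amse} than $K$, for every $f$, $n$ and $h$.
\end{theorem}

Scalar inequalities of this kind are familiar from the maximal smoothing principle
\citep{terrell}. A non-negative PK has $\Sigma$ proportional to the identity, so
for $d\ge2$ it is beaten by a radial Biweight kernel. This proves in every
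dimension the comparison that \citet[Section~2.4]{yt} read from a plot.

\section{Further Discussion}\label{s:disc}
\subsection{Sharpness of the Hypotheses}
An RK in $\cR_{d,q}$ has at most $q-2$ sign changes on each straight line.
Theorems~\ref{t:uni} and~\ref{t:pos} show that this condition alone leads to
Biweight kernels if $d=1$ or $q=2$. Part (ii) below shows that it does so in no
other case. Part (i) is a variant of Proposition~1 of \citet{yt}.

\begin{proposition}\label{p:sharp}
The bandwidth-optimized AMSE can be made arbitrarily small within each of the
following classes of kernels of exact order $q$:
(i) RKs whose profile has at most $m$ sign changes;
(ii) for $d\ge2$, smooth kernels with at most one sign change on every straight
line.
\end{proposition}
\begin{proof}
(i) The profile of $K_\epsilon=(1-\epsilon)K^B_{d,q+2}+\epsilon K^B_{d,q}$ is
$(1-x^2)_+^2$ times a polynomial of degree at most $m$ in $x^2$. Its moments of
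order $q$ are $\epsilon$ times those of $K^B_{d,q}$, and $V_1(K_\epsilon)$ stays
bounded as $\epsilon\to0$.

(ii) Choose a finite set that is unisolvent for polynomials of degree at most $q$
and has no three collinear points; both properties are generic. Put a smooth
probability density on a ball of radius $r$ about each point. For small $r$ the
balls are disjoint, no line meets three of them, and the square matrix of moments
up to order $q$ of these densities is invertible. Some linear combination of them
then has the same moments up to order $q$ as $K_\epsilon$. It changes sign at most
once on any line, and its coefficients stay bounded as $\epsilon\to0$.
\end{proof}

\subsection{Asymptotic Normality with the Optimal Kernels}
\citet{yt} derive \eqref{e:amse} for twice differentiable kernels, and they point
out that $K^B_{d,q}$ is not one. All the optimal kernels above have compact support
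and a Lipschitz gradient. A standard argument shows that this suffices; compare
\citet{eddy} for $d=1$.

\begin{proposition}\label{p:clt}
Let $K\in\cK_{d,q}$ have compact support and a Lipschitz gradient. Let $f$ be as in
Section~\ref{s:crit}, uniformly continuous, and of class $C^{q+1}$ near $\bt$. If
$(nh^{d+2q+2})^{1/2}\to c\in(0,\infty)$, then
$(nh^{d+2})^{1/2}(\bt_n-\bt)$ converges in law to
$\mathcal N(-cA\bb,\,f(\bt)A\cV(K)A)$.
\end{proposition}
\begin{proof}
If $f$ is uniformly continuous, $h\to0$ and $nh^d/\log n\to\infty$, a density
estimate whose kernel is a continuous, compactly supported probability density is
uniformly consistent \citep{dw}. Apply this to the normalized positive and negative
parts of $K$. Since $f$ vanishes at infinity, we get $\bt_n\to\bt$ in probability.

Put $\xi_n=\nabla f_n-\mathbb E\nabla f_n$. For fixed $\bx\ne\bt$, the vector
$(\xi_n(\bx)-\xi_n(\bt))/\|\bx-\bt\|$ is an average of $n$ independent centered
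terms of size $O(h^{-d-2})$ and second moment $O(h^{-d-4})$, uniformly in $\bx$. By
Bernstein's inequality its norm exceeds $\epsilon$ with probability at most
$2d\exp(-c_\epsilon nh^{d+4})$, and $nh^{d+4}$ grows like a positive power of $n$.
Take a union bound over an $n^{-2}$-net of the unit ball about $\bt$, and use that
$\xi_n$ is $O(n)$-Lipschitz. With probability tending to one,
$\|\xi_n(\bx)-\xi_n(\bt)\|\le\epsilon\|\bx-\bt\|+C/n$ throughout that ball. The
Jacobian of $\mathbb E\nabla f_n$ tends to $\nabla^2f$ uniformly near $\bt$. Hence
\[
\bm0=\nabla f_n(\bt_n)=\nabla f_n(\bt)+(\nabla^2f(\bt)+o_P(1))(\bt_n-\bt)+O_P(1/n).
\]
Finally, Taylor's formula, \eqref{e:mom} and Lyapunov's theorem show that
$(nh^{d+2})^{1/2}\nabla f_n(\bt)$ converges in law to
$\mathcal N(c\bb,f(\bt)\cV(K))$.
\end{proof}

\section{Consequences for Other Methods}\label{s:other}
\citet[Section~5]{yt} reduce the choice of an RK to the minimization of $J$ for
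three more procedures: in-sample mode estimation when $(d-2)q<d+2$, modal linear
regression with $d$ the dimension of the response, and univariate mode clustering.
By Theorem~\ref{t:rk}, $K^B_{d,q}$ is, up to dilation, the only minimizer over
$\cR_{d,q}$ of each of these asymptotic criteria. In modal linear regression the
asymptotic covariance is monotone in $\cV(K)$, and the bias depends on $K$ only
through its moments, so the comparison in Theorem~\ref{t:pos} applies there too.

\section{Conclusion}\label{s:concl}
Under the minimum-sign-change condition on the kernel itself, the optimal RK and
the optimal PK are now determined for every dimension and every even order, and
each is unique up to dilation. Symmetry assumptions are unnecessary when $d=1$ or
$q=2$, while in all other cases counting sign changes along lines gives no positive
lower bound. We have not determined the best constant in \eqref{e:stab}.

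\appendix
\numberwithin{equation}{section}
\section{Existence and Shape of Minimizers}
\subsection{A Common Formulation}
The plan of first proving existence and then identifying the minimizer follows
\citet{gm89} and \citet{yt}. We treat two settings together.
\begin{itemize}
\item[(R)] $\cC=\cR_{d,q}$, $I=(0,\infty)$, $k=m-1$, and $w(x)$ is the area of the
sphere of radius $x$ in $\R^d$ (so $w=2$ if $d=1$). A kernel $K$ is identified with
its profile $G$, and $\Pi_j$ is the space of even polynomials of degree at most $j$.
\item[(U)] $\cC=\cU_q$, $d=1$, $I=\R$, $k=q-2$, $w=1$ and $G=K$. Here $\Pi_j$ is
the space of all polynomials of degree at most $j$.
\end{itemize}
Write $\ip uv=\int_Iuvw$, let $[g]_j$ be the coefficient of $x^j$ in a polynomial
$g$, and put $\sigma=(-1)^{m-1}$. Condition \eqref{e:mom} is equivalent to
\begin{equation}\label{e:rep}
\ip gG=g(0)+[g]_qM(G)\qquad(g\in\Pi_q).
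\end{equation}
In (R) this is seen by averaging polynomials over spheres. We minimize over $\cC$
the dilation-invariant functional
\[
J_\beta=|M|^{(d+2+\beta d)/q}\,V_1V_0^\beta,\qquad
\text{where $\beta\ge0$, and $\beta=0$ if $d\ge2$.}
\]
Theorems~\ref{t:rk} and~\ref{t:uni} concern $\beta=0$. Problem~\ref{p:pk} is the
one-dimensional case of (R), with $\beta$ one less than the number of factors.

\subsection{Sign Changes and Compactness}
We first encode sign changes by a polynomial factor. This device is classical; see
\citet{gmm85}, \citet{berlinet} and \citet{sr}.

\begin{lemma}\label{l:sign}
A kernel in $\cK_{d,q}$, assumed radial in {\rm(R)}, belongs to $\cC$ if and only
if $\omega G\ge0$ for some non-zero $\omega\in\Pi_{q-2}$. For every such $\omega$,
\begin{equation}\label{e:omega}
[\omega]_{q-2}\,M(G)=\ip{x^2\omega}G>0 .
\end{equation}
Every $G\in\cC$ has exactly $k$ sign changes, and in {\rm(R)} it has
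$\sigma M(G)>0$.
\end{lemma}
\begin{proof}
If $\omega G\ge0$, then $G$ has no more sign changes on $I$ than $\omega$, hence at
most $k$, and \eqref{e:omega} follows from \eqref{e:rep}. Conversely, let $G$ have
$j\le k$ sign changes. Choose \emph{cut points} $z_1<\dots<z_j$ that divide $I$
into intervals on which $G$ is alternately non-negative and non-positive. Take
$\omega=\pm\prod(x-z_i)$ in (U) and $\omega=\pm\prod(1-x^2/z_i^2)$ in (R). Then
\eqref{e:omega} forces $j=k$. In (R), $\omega(0)=\ip\omega G>0$ selects the plus
sign, so $[\omega]_{q-2}$ has sign $\sigma$.
\end{proof}

In (R), for $\alpha\in\{1,2\}$, there is exactly one $p_\alpha\in\Pi_{q-2}$ such
that $(1-x^2)_+^\alpha p_\alpha$ satisfies \eqref{e:mom}, because the conditions
form a linear system with a positive definite Gram matrix. Lemma~\ref{l:sign} with
$\omega=p_\alpha$ shows that this kernel is in $\cR_{d,q}$ and that
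\begin{equation}\label{e:p}
p_\alpha\text{ has $m-1$ simple zeros in $(0,1)$},\qquad
\sigma[p_\alpha]_{q-2}>0.
\end{equation}
For $\alpha=2$ the kernel is $K^B_{d,q}$, which has this form and satisfies
\eqref{e:mom} \citep[Appendix~B]{yt}. For $\alpha=d=1$ it is $E\one_{[-1,1]}$.
Since $\cR_{1,q}\subset\cU_q$, the class $\cC$ is never empty.

\begin{lemma}\label{l:comp}
Let $G_n\in\cC$ with $\sup_n|M(G_n)|<\infty$, and let $K_n$ be the corresponding
kernels.
\begin{itemize}
\item[(i)] $K_n$ does not tend to $0$ in $L^1_{\rm loc}(\R^d)$.
\item[(ii)] If also $\sup_nV_1(G_n)<\infty$, then a subsequence converges almost
everywhere to some $G\in\cC$. Each of $|M|$, $V_0$, $V_1$ at $G$ is at most its
lower limit along this subsequence.
\end{itemize}
Consequently $J_\beta$ attains its minimum on $\cC$.
\end{lemma}
\begin{proof}
(i) Let $\tau_n$ be the product, over the cut points $z$ of $G_n$ with $|z|>1$, of
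the factors $1-x/z$ in (U), or $1-x^2/z^2$ in (R). The coefficients of $\tau_n$ are
bounded uniformly in $n$. Put $F_n=\tau_nG_n$. By \eqref{e:rep},
\[
\ip1{F_n}=1,\qquad|\ip{x^2}{F_n}|\le|M(G_n)|,\qquad\text{and in (U) }\ip x{F_n}=0 .
\]
On $I\cap\{|x|>1\}$, either $F_n$ keeps one sign, or we are in (U) and $xF_n$ keeps
one sign. Suppose that $K_n\to0$ in $L^1_{\rm loc}$. Then the integral of $|F_n|w$
over any bounded set tends to $0$. In the first case
$\int x^2|F_n|w\le|M(G_n)|+o(1)$, and in the second $\int|x||F_n|w=o(1)$. Either
way $\int|x||F_n|w\le C$. So $\int|F_n|w\le o(1)+C/t$ for every $t>0$, which
contradicts $\ip1{F_n}=1$.

(ii) Take $\omega_n$ from Lemma~\ref{l:sign}, scaled so that its largest
coefficient has modulus one. Along a subsequence, $\omega_n\to\omega\ne0$. By
\eqref{e:rep},
\begin{equation}\label{e:tight}
\int_I(1+x^2)|\omega_nG_n|w=\omega_n(0)+[\omega_n]_{q-2}M(G_n)\le C .
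\end{equation}
So $K_n$ is bounded in $L^1$ on a small closed ball that avoids the zeros of
$\omega$. By Poincar\'e's inequality it is bounded in $H^1$ on every ball. By
Rellich's theorem we may assume that $K_n\to K$ in $L^2_{\rm loc}$ and almost
everywhere, and that $\nabla K_n\to\nabla K$ weakly in $L^2$. The limit satisfies
$\omega G\ge0$, and $G\ne0$ by (i). Fatou's lemma and \eqref{e:omega} give
\begin{equation}\label{e:fatou}
0<\ip{x^2\omega}G\le|[\omega]_{q-2}|\,\liminf|M(G_n)| .
\end{equation}
Thus $[\omega]_{q-2}\ne0$, and $|\omega_n(x)|\ge c|x|^{q-2}$ for all large $n$ and
$|x|$, with $c>0$. Now \eqref{e:tight} and the local bounds show that
$\int(1+\|\bx\|^q)|K_n|$ is bounded. Hence this integral is finite for $K$, and the
moments of order less than $q$ converge. Since $K\in L^1$ and $\nabla K\in L^2$,
Nash's inequality gives $K\in L^2$. So $G\in\cC$ by Lemma~\ref{l:sign}. The bound
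for $|M|$ follows from \eqref{e:omega} and \eqref{e:fatou}, that for $V_0$ from
Fatou's lemma, and that for $V_1$ from weak convergence.

Finally, dilate a minimizing sequence so that $|M(G_n)|=1$. By (i), applied to
subsequences, $V_0(G_n)$ is bounded away from zero. So $V_1(G_n)$ is bounded, and
the limit supplied by (ii) is a minimizer.
\end{proof}

\subsection{Regularity and Support of a Minimizer}
In this subsection $G$ is any minimizer of $J_\beta$ on $\cC$, and
\[
\kappa=\bigl(\beta V_1(G)/V_0(G)\bigr)^{1/2},\qquad Lu=w^{-1}(wu')'-\kappa^2u .
\]

\begin{lemma}\label{l:reg}
The derivative $G'$ is locally Lipschitz on $I$, and there is $R\in\Pi_q$ such that
$LG=R\one_{G\ne0}$ almost everywhere. In {\rm(R)}, $w(x)G'(x)\to0$ as
$x\downarrow0$.
\end{lemma}
\begin{proof}
Fix a non-degenerate compact interval $I_0\subset I$ on which $G$ does not vanish.
The monomials $x^j\in\Pi_q$ are linearly independent on $I_0$, so there are smooth
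$\phi_j$ supported in $I_0$ with $\ip{x^i}{\phi_j}=\one_{i=j}$. For a perturbation
$\psi$ put $\psi^\sharp=\psi-\sum_j\ip{x^j}\psi\phi_j$. Then $G+\psi^\sharp$ has
the same moments as $G$ up to order $q$.

\emph{Step 1: the equation where $G\ne0$.}
Let $\psi$ be smooth with compact support in $\{G\ne0\}$. For small $|\epsilon|$,
$G+\epsilon\psi^\sharp$ has the same sign as $G$ everywhere, so it lies in $\cC$.
Differentiating $\log J_\beta$ at $\epsilon=0$ gives
$\ip{G'}{(\psi^\sharp)'}+\kappa^2\ip G{\psi^\sharp}=0$. This says that $LG=R$ on
$\{G\ne0\}$, with $R=-\sum_j(\ip{G'}{\phi_j'}+\kappa^2\ip G{\phi_j})x^j$.

\emph{Step 2: there are no corners.}
We use harmonic replacement, a standard tool for free boundary problems. In the
variable $s=\int dx/w$ we have $V_1(G)=\int(dG/ds)^2ds$. Work in a fixed compact
subinterval of $I$, on which the constants below may depend. On an $s$-interval of
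length $2\delta$, replace $G$ by its chord. Call the result $G+\psi$, and put
$\eta=\max|\psi|$. A chord is monotone, so $G+\psi$ has no more sign changes than
$G$. By orthogonality and the Cauchy--Schwarz inequality,
\[
V_1(G+\psi)=V_1(G)-V_1(\psi)\le V_1(G)-\eta^2/(2\delta).
\]
We have $\ip{x^j}\psi=O(\delta\eta)$, and $\eta\to0$ uniformly as $\delta\to0$. So
for small $\delta$ the functions $G+\psi$ and $G+\psi^\sharp$ both have the sign of
$G$ on $I_0$, and they agree elsewhere. Thus $G+\psi^\sharp\in\cC$, and
\[
V_1(G+\psi^\sharp)\le V_1(G)-\frac{\eta^2}{2\delta}+C\delta\eta,\qquad
V_0(G+\psi^\sharp)\le V_0(G)+C\delta\eta .
\]
Minimality forces $\eta\le C'\delta^2$. In the variable $s$ this gives
$|G(s+\delta)-2G(s)+G(s-\delta)|\le2C'\delta^2$. Letting $\delta\to0$, we see that
the distribution $d^2G/ds^2$ is locally bounded. So $wG'=dG/ds$ is locally
Lipschitz. The derivative of a locally Lipschitz function vanishes almost
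everywhere on the zero set of the function. Applying this to $G$ and then to $wG'$
gives $LG=0$ almost everywhere on $\{G=0\}$.

\emph{Step 3: the origin in {\rm(R)}.}
The function $(wG')'=w(\kappa^2G+R\one_{G\ne0})$ is integrable near $0$, so $wG'$
has a limit there. Suppose that the limit is not zero. If $d\ge2$, then
$V_1(G)=\int(wG')^2/w=\infty$, which is impossible. If $d=1$, let $G+\psi$ be
obtained by replacing $G$ on $(0,\delta)$ by the constant $G(\delta)$. This adds no
sign change and lowers $V_1$ by an amount of exact order $\delta$. The moment
correction and the change in $V_0$ are $O(\delta^2)$. So $G+\psi^\sharp$
contradicts minimality for small $\delta$.
\end{proof}

The support of $G$ could still be unbounded or have gaps. The next lemma rules out
both. A gap would force $R$ to have more zeros than its degree allows.

\begin{lemma}\label{l:shape}
There are finite $a<b$, with $a=0$ in {\rm(R)}, such that $G$ vanishes outside
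$[a,b]$ and $LG=R$ on all of $(a,b)$. Also $G=G'=0$ at $b$, and in {\rm(U)} at $a$.
\end{lemma}
\begin{proof}
First, $R\ne0$. Otherwise Lemma~\ref{l:reg} would make $K$ constant (if $d\ge2$) or
a solution of $K''=\kappa^2K$ on all of $\R$ (if $d=1$). No non-zero integrable
function has either property.

\emph{Step 1: the support is bounded.}
Since $G$ and $G'$ are square integrable near infinity, $G(x)\to0$ as
$x\to\infty$. Choose $t>0$ so large that on $(t,\infty)$ the function $G$ keeps one
sign and $R+\kappa^2G$ is bounded away from zero. Then $G'$ vanishes at every zero
of $G$ in $(t,\infty)$. On a component of $\{G\ne0\}$ we have
$(wG')'=w(R+\kappa^2G)$. A component cannot be unbounded above, since then
$|G'|\to\infty$. It cannot have both endpoints in $(t,\infty)$, since $wG'$ would
be strictly monotone on it and zero at both ends. So $G$ has a zero in $(t,\infty)$
and vanishes beyond it. In (U) the same argument applies at $-\infty$.

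Let $b$ be the largest point of the support. Let $a$ be the smallest in (U), and
$a=0$ in (R). The boundary conditions follow from $G\in C^1(I)$.

\emph{Step 2: every zero in $(a,b)$ is simple.}
For a function $u$ on an open interval, let $N(u)$ be the largest number of
increasing points at which $u$ has non-zero values of alternating signs, with
$N(0)=0$. If $u\ne0$ is locally absolutely continuous and tends to zero at $e$ of
the two endpoints, then
\begin{equation}\label{e:rolle}
N(u')\ge N(u)-1+e
\end{equation}
for every version of $u'$. Indeed, the successive increments of $u$ between the
alternation points and those endpoints have alternating signs.

Put $\chi(x)=\cosh\kappa x$. Either $\kappa=0$ or $w$ is constant, so $L\chi=0$.
Therefore
\[
v=w\chi^2(G/\chi)'\quad\text{satisfies}\quad v'=w\chi R\one_{G\ne0}.
\]
Suppose that $G(z)=G'(z)=0$ for some $z\in(a,b)$. Then $v$ tends to zero at $a$,
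$z$ and $b$. At $a=0$ in (R), this uses Lemma~\ref{l:reg} and $\chi'G\to0$. Let
$n_1$ and $n_2$ be the values of $N(G)$ on $(a,z)$ and on $(z,b)$. Then $n_2\ge1$,
and $n_1+n_2\ge k+1$ by Lemma~\ref{l:sign}.

On $(z,b)$, apply \eqref{e:rolle} to $G/\chi$ and then to $v$, both times with
$e=2$. This gives $N(R)\ge n_2+2$, so $R$ has at least $n_2+1$ zeros in $(z,b)$.

In (U) we have $n_1\ge1$, and the same argument gives $n_1+1$ zeros in $(a,z)$. So
$R$ has at least $k+3=q+1$ zeros.

In (R), if $n_1\ge1$, apply \eqref{e:rolle} on $(0,z)$ to $G/\chi$ with $e=1$ and
to $v$ with $e=2$. This gives at least $n_1$ zeros of $R$ in $(0,z)$, a bound that
is trivial if $n_1=0$. So the even polynomial $R$ has at least $k+2=m+1$ positive
zeros.

Both conclusions are impossible for a non-zero $R\in\Pi_q$. Hence the zeros of $G$
in $(a,b)$ are simple, and so isolated. Thus $LG=R$ almost everywhere on $(a,b)$,
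and then everywhere by continuity.
\end{proof}

\section{Proofs of the Theorems}
\subsection{Auxiliary Lemmas}
The first lemma applies the integration by parts of \citet{gmm85} and \citet{yt} to
each direction separately.

\begin{lemma}\label{l:ext}
Let $K\in\cK_{d,q}$ have the same moments as $K^B=K^B_{d,q}$ up to order $q$, and
let $\sigma K\ge0$ outside the unit ball. Then
$\cV(K)\succeq\cV(K^B)+\cV(K-K^B)$.
\end{lemma}
\begin{proof}
On the unit ball $K^B$ equals a polynomial $\Phi(\bx)=\varphi(\|\bx\|^2)$ of degree
$q+2$. By \eqref{e:p}, all zeros of $\varphi$ lie in $(0,1]$ and its leading
coefficient has sign $\sigma$. So for each unit vector $\be$ the polynomial
$\partial_{\be}^2\Phi=2\varphi'+4(\be^\top\bx)^2\varphi''$ has sign $\sigma$
outside the ball. Its degree is $q$, so it integrates to zero against $Q=K-K^B$
over $\R^d$. Since $\partial_{\be}K^B$ is Lipschitz with compact support,
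\[
\int\partial_{\be}K^B\,\partial_{\be}Q=-\int_{\|\bx\|<1}Q\,\partial_{\be}^2\Phi
=\int_{\|\bx\|>1}K\,\partial_{\be}^2\Phi\ge0 .
\]
Twice the left side equals $\be^\top(\cV(K)-\cV(K^B)-\cV(Q))\be$.
\end{proof}

The second lemma is an identity of Pohozaev type.

\begin{lemma}\label{l:poh}
Let $G\in\cK_{1,q}\cap C^1(\R)$ vanish outside $[a,b]$. Suppose that
$G''-\kappa^2G=R$ on $(a,b)$, where $R$ is a polynomial of degree at most $q$. Then
$3V_1(G)+\kappa^2V_0(G)=2q\,[R]_q\,M(G)$.
\end{lemma}
\begin{proof}
Integration by parts over $(a,b)$ gives $\int G''(xG)'=-\frac32V_1$,
$\int G\,(xG)'=\frac12V_0$, and $\int R\,(xG)'=-\int xR'G=-q[R]_qM$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rk}}
By Lemma~\ref{l:comp}, a minimizer $G$ exists in (R) with $\beta=0$. Take any
minimizer and dilate it so that $b=1$ in Lemma~\ref{l:shape}. By
Lemmas~\ref{l:reg} and~\ref{l:shape},
\[
G'(x)=x^{1-d}\int_0^xt^{d-1}R(t)\,dt\qquad(0<x<1).
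\]
So on $(0,1)$ the profile is an even polynomial of degree at most $q+2$, with
$G(1)=G'(1)=0$. Hence $G=(1-x^2)_+^2p$ with $p\in\Pi_{q-2}$. The moment conditions
force $p=p_2$, so the kernel is $K^B=K^B_{d,q}$.

The dilation required for \eqref{e:stab} exists because $\sigma M>0$ on
$\cR_{d,q}$. Suppose that \eqref{e:stab} fails for every positive constant. Then
there are $K_n\in\cR_{d,q}$ with $K_n\ne K^B$, $M(K_n)=M(K^B)$ and
\begin{equation}\label{e:contra}
0\le V_1(K_n)-V_1(K^B)\le n^{-1}V_1(K_n-K^B).
\end{equation}
As $V_1(K_n-K^B)\le2V_1(K_n)+2V_1(K^B)$, we get $V_1(K_n)\to V_1(K^B)$. By
Lemma~\ref{l:comp}, a subsequence converges almost everywhere to some
$K\in\cR_{d,q}$ with $|M(K)|\le|M(K^B)|$ and $V_1(K)\le V_1(K^B)$. By the first
part both are equalities, and $K=K^B$.

By \eqref{e:p}, we can pick $m$ points of $(0,1)$ at which the profiles converge
and the profile of $K^B$ has alternating signs, the last being $\sigma$. For large
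$n$ in the subsequence, the profile of $K_n$ has the same signs at these points.
This uses all its $m-1$ sign changes, so $\sigma K_n\ge0$ outside the unit ball.
Radial members of $\cK_{d,q}$ with equal $M$ have equal moments up to order $q$.
Taking traces in Lemma~\ref{l:ext} therefore gives
$V_1(K_n)-V_1(K^B)\ge V_1(K_n-K^B)>0$, contradicting \eqref{e:contra}. \qed

\subsection{Proof of Theorem~\ref{t:pk}}
Write $i_j=i_j(\kappa)$, which is positive. We use the following classical formulas
(\citealp[Sections~10.51 and~10.60]{dlmf}; \citealp[Section~15.41]{watson}):
\begin{gather}
e^{\kappa x}=\sum_{j\ge0}(2j+1)i_jP_j(x),\qquad
(2j+1)i_j=\kappa(i_{j-1}-i_{j+1}),\qquad
i_j'=i_{j-1}-\frac{j+1}\kappa i_j,\label{e:bes}\\
\rho(\kappa):=\frac{i_{q+1}}{\kappa i_q}=\sum_{l\ge1}\frac2{\kappa^2+\lambda_l^2}.
\label{e:ml}
\end{gather}
Here the $\lambda_l$ are the positive zeros of the Bessel function of the first
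kind of order $q+\frac12$. By \eqref{e:bes},
\[
S_\kappa=\frac1{\kappa i_q}\sum_{j>q,\ j\text{ odd}}(2j+1)i_jP_j .
\]
So $S_\kappa$ is orthogonal on $[-1,1]$ to the polynomials of degree at most $q$,
and $S_\kappa(1)=1$ by telescoping. It follows that
$G_\kappa\in\cK_{1,q}\cap C^1(\R)$. Also $R_\kappa=G_\kappa''-\kappa^2G_\kappa$ is
a polynomial of degree at most $q$ on $(-1,1)$. Below, all integrals and
functionals of $E$ and $S_\kappa$ are taken over $[-1,1]$.

\emph{Step 1: every minimizer has the stated form.}
Use the one-dimensional case of (R) with $\beta=d-1$. A minimizer exists. Let $G$
be any minimizer, dilated so that $b=1$, and let $\kappa>0$ be given by
$\kappa^2=(d-1)V_1(G)/V_0(G)$. By Lemmas~\ref{l:reg} and~\ref{l:shape}, on $[-1,1]$
the function $G$ is an even polynomial of degree at most $q$ plus a multiple of
$\cosh\kappa x$. The difference $G-E$ vanishes at $\pm1$ and is orthogonal to the
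polynomials of degree less than $q$. So $(G-E)'$ is orthogonal to those of degree
at most $q$, and is therefore a multiple of $S_\kappa$. The condition $G'(1)=0$
fixes the multiple and gives $G=G_\kappa$. Thus $\kappa$ solves \eqref{e:kappa}.

\emph{Step 2: the root is unique.}
By Lemma~\ref{l:poh}, for every $\kappa>0$,
\begin{equation}\label{e:ratio}
3+\frac{\kappa^2V_0(G_\kappa)}{V_1(G_\kappa)}
=2q\,\frac{\sigma[R_\kappa]_q\cdot\sigma M(G_\kappa)}{V_1(G_\kappa)} .
\end{equation}
It suffices to show that the right side is strictly increasing in $\kappa$. By
\eqref{e:p}, both $[E]_q$ and $E'(1)$ have sign $-\sigma$. The coefficient of $x^q$
in the polynomial part of $G_\kappa$ is $[E]_q+c_1E'(1)i_{q-1}/(\kappa i_q)$, where
$c_1=(2q-1)[P_{q-1}]_{q-1}/q>0$. Since $\kappa i_{q-1}/i_q=2q+1+\kappa^2\rho$,
\[
\sigma[R_\kappa]_q=|[E]_q|\,\kappa^2+c_1|E'(1)|\,(2q+1+\kappa^2\rho).
\]
This is positive and, by \eqref{e:ml}, strictly increasing. Next, integration by
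parts gives
\[
\sigma M(G_\kappa)=\sigma M(E)-\frac{|E'(1)|}{q+1}\int x^{q+1}S_\kappa
=\sigma M(E)-c_2|E'(1)|\,\rho,
\]
where $c_2=\frac{2q+3}{q+1}\int_{-1}^1x^{q+1}P_{q+1}>0$. This is increasing by
\eqref{e:ml}, and positive by \eqref{e:ratio}.

Finally, orthogonality gives $V_1(G_\kappa)=V_1(E)+E'(1)^2\int S_\kappa^2$. Put
$\Delta_j=i_j^2-i_{j-1}i_{j+1}$. The recurrences in \eqref{e:bes} yield
\[
\kappa^2(\Delta_{j-1}-\Delta_{j+1})=2(2j+1)i_j^2,\qquad
(\kappa^2\rho)'=\kappa\Delta_q/i_q^2 .
\]
Hence
\[
\int S_\kappa^2=\frac2{\kappa^2i_q^2}\sum_{j>q,\ j\text{ odd}}(2j+1)i_j^2
=\frac{\Delta_q}{i_q^2}=\frac{(\kappa^2\rho)'}\kappa
=\sum_{l\ge1}\frac{4\lambda_l^2}{(\kappa^2+\lambda_l^2)^2}.
\]
So $V_1(G_\kappa)$ is decreasing, and the right side of \eqref{e:ratio} is strictly
increasing. \qed

\subsection{Proof of Theorem~\ref{t:uni}}
A minimizer exists in (U) with $\beta=0$. Let $G$ be any minimizer, dilated so that
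$b-a=2$. By Lemma~\ref{l:shape} there are $z\in\R$ and a polynomial $p$ of degree
at most $q-2$ such that
\begin{equation}\label{e:form}
G(u-z)=W(u)p(u),\qquad W(u)=(1-u^2)_+^2 .
\end{equation}
We compute $J$ for every member of $\cK_{1,q}$ of this form. One of them is
$K^B_{1,q}$, which has $z=0$. With $M=M(G)$, the moment conditions read
\begin{equation}\label{e:shift}
\int gpW=g(z)+[g]_qM\qquad(\deg g\le q).
\end{equation}
Let $y$ be the monic orthogonal polynomial of degree $q-1$ for the weight $W$, and
put $\gamma=\int y^2W$. The polynomial $y$ is odd and its zeros lie in $(-1,1)$.

Taking $g=y$ in \eqref{e:shift} gives $y(z)=0$. Taking $g=(u-z)g_0$ with
$\deg g_0\le q-2$ gives $(u-z)p=cy$ for a constant $c$. Taking $g=(u-z)y$ gives
$M=c\gamma$. On its support, $G''$ has leading coefficient $(q+1)(q+2)c$. So
Lemma~\ref{l:poh} with $\kappa=0$ gives
\begin{equation}\label{e:JM}
J(G)=\frac{2q(q+1)(q+2)}{3\gamma}\,|M|^{2+3/q}.
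\end{equation}

Now let $Z=(1-u^2)y'-4uy$. Then $[Z]_q=-(q+3)$ and $ZW=(1-u^2)(Wy)'$. Therefore
\[
Z(z)-(q+3)M=\int ZpW=-\int\bigl((1-u^2)p\bigr)'\,yW=qc\gamma=qM,
\]
that is, $M=Z(z)/(2q+3)$.

To compare these values we use Sonin's method \citep[Section~7.31]{szego}. The
Jacobi equation $(1-u^2)y''-6uy'+(q-1)(q+4)y=0$ says that $Z'=-\Lambda y$, with
$\Lambda=q(q+3)$. Consequently
\[
F=Z^2+\Lambda(1-u^2)y^2\quad\text{satisfies}\quad F'=6\Lambda uy^2 .
\]
So $F$ has its only minimum at $0$, and $F=Z^2$ at the zeros of $y$. If $z\ne0$,
then $Z(z)^2>Z(0)^2$, and \eqref{e:JM} gives $J(G)>J(K^B_{1,q})$. A minimizer
therefore has $z=0$. Then $p=cy/u$ is even, so $p=p_2$ and $G=K^B_{1,q}$. \qed

\subsection{Proof of Theorem~\ref{t:pos}}
Under the density $K^B_{d,2}$, the variable $\|\bx\|^2$ has the
$\mathrm{Beta}(d/2,3)$ law, so the covariance matrix is $(d+6)^{-1}$ times the
identity. The non-negative kernel $\tilde K(\bx)=(\det T)K(T\bx)$ has the same
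mass, mean and covariance. So Lemma~\ref{l:ext} applies to it with $q=2$. The map
$K\mapsto\tilde K$ is linear, sends $K_\Sigma$ to $K^B_{d,2}$, and satisfies
$\cV(\tilde K)=(\det T)\,T\cV(K)T$. The matrix inequality follows.

If $K\ne K_\Sigma$, then $\cV(K-K_\Sigma)$ is positive definite, because a non-zero
function in $L^2(\R^d)$ cannot be constant along a direction. The two kernels have
the same $\bb$, so the statement about \eqref{e:amse} follows. \qed

\begin{thebibliography}{99}
\bibitem[Berlinet(1993)]{berlinet}
A.~Berlinet. Hierarchies of higher order kernels.
\emph{Probab. Theory Related Fields}, 94:489--504, 1993.

\bibitem[Devroye and Wagner(1980)]{dw}
L.~Devroye and T.~J. Wagner. The strong uniform consistency of kernel density
estimates. In \emph{Multivariate Analysis V}, 59--77. North-Holland, 1980.

\bibitem[Eddy(1980)]{eddy}
W.~F. Eddy. Optimum kernel estimators of the mode.
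\emph{Ann. Statist.}, 8:870--882, 1980.

\bibitem[Gasser and M\"uller(1979)]{gm79}
T.~Gasser and H.-G. M\"uller. Kernel estimation of regression functions.
In \emph{Smoothing Techniques for Curve Estimation}, 23--68. Springer, 1979.

\bibitem[Gasser et~al.(1985)]{gmm85}
T.~Gasser, H.-G. M\"uller, and V.~Mammitzsch. Kernels for nonparametric curve
estimation. \emph{J. Roy. Statist. Soc. B}, 47:238--252, 1985.

\bibitem[Granovsky and M\"uller(1989)]{gm89}
B.~L. Granovsky and H.-G. M\"uller. On the optimality of a class of polynomial
kernel functions. \emph{Statist. Decisions}, 7:301--312, 1989.

\bibitem[Granovsky and M\"uller(1991)]{gm91}
B.~L. Granovsky and H.-G. M\"uller. Optimizing kernel methods: a unifying
variational principle. \emph{Internat. Statist. Rev.}, 59:373--388, 1991.

\bibitem[Granovsky et~al.(1995)]{gmp95}
B.~L. Granovsky, H.-G. M\"uller, and C.~Pfeifer. Some remarks on optimal kernel
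functions. \emph{Statist. Decisions}, 13:101--116, 1995.

\bibitem[Mammitzsch(2007)]{mam07}
V.~Mammitzsch. Optimal kernels. \emph{Statist. Decisions}, 25:153--172, 2007.

\bibitem[Olver et~al.(2010)]{dlmf}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors.
\emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem[Parzen(1962)]{parzen}
E.~Parzen. On estimation of a probability density function and mode.
\emph{Ann. Math. Statist.}, 33:1065--1076, 1962.

\bibitem[Sidorenko and Riedel(1993)]{sr}
A.~Sidorenko and K.~S. Riedel. Optimal boundary kernels and weightings for local
polynomial regression. Manuscript, 1993. arXiv:1803.06044.

\bibitem[Szeg\H{o}(1939)]{szego}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 1939.

\bibitem[Terrell(1990)]{terrell}
G.~R. Terrell. The maximal smoothing principle in density estimation.
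\emph{J. Amer. Statist. Assoc.}, 85:470--477, 1990.

\bibitem[Watson(1944)]{watson}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition.
Cambridge University Press, 1944.

\bibitem[Yamasaki and Tanaka(2023)]{yt}
R.~Yamasaki and T.~Tanaka. Optimal kernel for kernel-based modal statistical
methods. arXiv:2304.10046, 2023.
\end{thebibliography}
\end{document}
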